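# VIRTUAL EQUILIBRIUM IN INCOMPLETE MARKETS WITH FIXED ASSETS AND RESTRICTED PARTICIPATION

Claude

*Autonomous unpublished manuscript*

**Abstract** An economy with real assets may have no equilibrium, and the general existence theorems repair this by perturbing asset payoffs along with endowments. It is shown that on a finite event tree the endowments suffice. Preferences are continuous, strictly monotone and strictly convex. The assets are in zero net supply, with arbitrary fixed dividends that are analytic in spot prices, and each agent may be confined at each node to any subspace of portfolios. An equilibrium then exists after an arbitrarily small increase in endowments. It exists for almost all endowments if Walrasian demands are locally Lipschitz. On an infinite tree, with real assets, bounded endowments and discounted additive utilities, the first conclusion holds in the uniform norm provided there is no infinite chain of overlapping asset lifetimes. An example with two-period assets and restricted participation shows that this proviso cannot be dropped.

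**Keywords:** incomplete markets, real assets, restricted participation, virtual equilibrium, variational inequalities, resolution of singularities

## 1. INTRODUCTION

When agents move wealth across dates and contingencies by trading assets, as in the model of Radner [21], the transfers open to them depend on prices. At special spot prices the returns of assets that deliver goods can become linearly dependent, and demand jumps there. Hart [10] showed that equilibrium can fail to exist for this reason, even with well-behaved preferences.

The standard answer is the theorem of Duffie and Shafer [8], [9]; see also [13]. For smooth preferences, equilibrium exists for almost all endowments *and asset payoffs*. That theorem is silent about any particular list of contracts. Yet forward contracts, indexed bonds and the like have payoffs full of exact zeros and repetitions, and a perturbation turns them into other contracts. For fixed payoffs, existence for almost all endowments was obtained by Magill and Shafer [17] when markets are potentially complete, and by Bottazzi [5], [6] for structures satisfying a transversality condition.

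A further difficulty arises when different agents have access to different assets. Linear portfolio restrictions are well understood for nominal and numéraire assets [3], [1]. For real assets, generic existence has been proved under particular forms of restriction [20], [12].

Jofré, Rockafellar and Wets [14] met another failure of existence, caused by boundary endowments in a Walrasian economy. They introduced *virtual equilibrium*, a limit of exact equilibria for slightly larger endowments with all other data unchanged. They obtained it from variational inequalities in which the agents' multipliers are truncated. Their concept raises a question that the Duffie–Shafer theorem does not answer: can small gifts of goods always cure Hart's problem, whatever the assets are and whoever may trade them?

We prove that on a finite event tree they can. We need strictly monotone, strictly convex preferences, dividends that are analytic in spot prices, and portfolio restrictions that are linear at each node. There is no rank or transversality condition, and no agent need have access to all assets. For smooth preferences we recover the Duffie–Shafer conclusion with the payoffs frozen.

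The main idea is to work with just those spaces of transfers that are limits of the spaces actually generated by the given assets. Resolution of singularities shows that the resulting graph, although it need not have convex values, has a fixed-point property. This lets us solve a truncated variational inequality in spot prices and personal state prices. The solution is then converted into exact equilibria for nearby endowments.

Over an infinite horizon, Levine and Zame [15] and Magill and Quinzii [16] established the existence of pseudo-equilibria, and [16] obtains equilibria for a dense set of economies by varying payoffs. For discounted additive utilities and fixed real assets, we show that uniformly small gifts suffice as long as asset lifetimes do not overlap in an infinite chain. Such a chain can produce an obstruction that no finite truncation exhibits: we construct an economy for which a whole ball of endowments admits no equilibrium.

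That example uses restricted participation, and we leave open whether there is one without it. We also make no claim about the cost of computing the equilibria.

## 2. EQUILIBRIUM MODEL

Until Section 5, the event tree $S$ is finite, with root $0$. A node $s$ has predecessor $s^-$ and a set $s^+$ of immediate successors. There are $l$ goods at each node, and $n=l|S|$. Each agent $a$ in a finite set $\mathcal A$ has a survival set $X_a\subset\mathbb R^n_+$, a utility $u_a$ and an endowment $e_a\in X_a$. We write $\mathbf 1$ for a vector of ones and $p\gg0$ when all components of $p$ are positive.

There is a finite set $K$ of assets in zero net supply. At spot prices $p=(p(s))_{s\in S}\gg0$, their dividends at a node $t\neq0$ form a vector $D(t,p)\in\mathbb R^K$. Asset $k$ is *real* if $D_k(t,p)=p(t)\cdot A_k(t)$ for fixed bundles $A_k(t)\in\mathbb R^l$.

At node $s$, agent $a$ must choose a portfolio from a linear subspace $\Theta_a(s)\subset\mathbb R^K$, which is $\{0\}$ if $s$ is terminal. These subspaces express dates of issue and maturity as well as limits on participation. Put $\Theta(s)=\sum_a\Theta_a(s)$. Given asset prices $q(s)$, the budget constraints on a plan $(x,\theta)$ are

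$$p(s)\cdot(x(s)-e_a(s))+q(s)\cdot\theta(s)\le (D(s,p)+q(s))\cdot\theta(s^-)\quad\text{for } s\in S,\tag{1}$$

the right side being $0$ at the root.

**Definition 1** (classical equilibrium). *A* classical equilibrium *consists of spot prices $p\gg0$, asset prices $q(s)\in\Theta(s)$ and plans $(x_a,\theta_a)$ such that*

(a) $\sum_a x_a=\sum_a e_a$ *and* $\sum_a\theta_a=0$,

(b) $(x_a,\theta_a)$ *maximizes $u_a(x)$ subject to $x\in X_a$, $\theta(s)\in\Theta_a(s)$ and* (1).

The requirement $q(s)\in\Theta(s)$ gives price zero to an asset that nobody may hold, such as one that has matured. Portfolios are not subject to any bound.

**Definition 2** (virtual equilibrium, after [14]). *A* virtual equilibrium *is a limit of the consumption vectors and relative spot prices $p(s)/(\mathbf 1\cdot p(s))$ of classical equilibria for endowments $e_a^\nu\ge e_a$ with $e_a^\nu\to e_a$, all other data being unchanged.*

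**Ongoing Assumptions** (preferences and dividends).

(A1) *$X_a$ is convex, and $X_a+\mathbb R^n_+\subset X_a$.*

(A2) *$u_a$ is continuous, strictly increasing in each coordinate and strictly quasi-concave, and the sets $\{x\in X_a\mid u_a(x)\ge u_a(x')\}$, $x'\in X_a$, are closed in $\mathbb R^n$.*

(A3) *$D(t,\cdot)$ is real-analytic on $\{p\gg0\}$.*

Real and nominal assets satisfy (A3) automatically. Let $\mathcal E=\prod_a\operatorname{int}X_a$. For $P\gg0$ and $r>\inf P\cdot X_a$, let $\xi_a(P,r)$ be the ordinary Walrasian demand, the maximizer of $u_a$ subject to $x\in X_a$ and $P\cdot x\le r$.

**Proposition 1** (Walrasian demand). *The function $\xi_a$ is well defined and continuous, with $P\cdot\xi_a(P,r)=r$. If $e_a$ stays in a compact subset of $\operatorname{int}X_a$ and $\xi_a(P,P\cdot e_a)$ stays bounded, then the ratios between components of $P$ stay bounded.*

**Proof.** Existence, uniqueness and the budget equation follow from (A1) and (A2). Suppose $(P^\nu,r^\nu)\to(P,r)$ and $\xi_a(P^\nu,r^\nu)\to x$, where $P\ge0$ and $P\cdot x^0<r$ for some $x^0\in X_a$. Then $x\in X_a$ by the closedness in (A2). Every bundle affordable at $(P,r)$ is a limit of its mixtures with $x^0$, and each of these is affordable for large $\nu$. So $x$ is optimal at $(P,r)$, which gives continuity. If the last assertion failed, normalizing $|P^\nu|=1$ would yield an optimal bundle at a price vector with a zero component, contrary to strict monotonicity. □

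**Theorem 1** (existence of virtual equilibrium). *On a finite tree, under* (A1)–(A3), *for all endowments $e_a\in X_a$ and every $\varepsilon>0$ there are endowments $e_a'$ with $e_a\le e_a'\le e_a+\varepsilon\mathbf 1$ for which a classical equilibrium exists. Hence a virtual equilibrium exists.*

**Theorem 2** (existence for almost all endowments). *If in addition every $\xi_a$ is locally Lipschitz, a classical equilibrium exists for all $e\in\mathcal E$ outside a relatively closed set of Lebesgue measure zero.*

The extra hypothesis holds for the smooth preferences of [8], [9], whose demands are continuously differentiable. Both theorems will be proved in Section 4.

Busch and Govindan [7] showed that nonexistence can survive all small changes of endowments when preferences are not strictly convex. Example 1 below shows the same when dividends are merely $C^\infty$, or when the subspaces $\Theta_a(s)$ are replaced by cones.

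## 3. VARIATIONAL REPRESENTATION

Each agent has a multiplier for each constraint in (1). We work with the ratios $\pi_a(t)>0$ of the multipliers at $t$ and $t^-$, which are the agent's personal state prices. They determine personal present-value prices $P_a$ by

$$\rho_a(0)=1,\qquad \rho_a(t)=\rho_a(t^-)\pi_a(t),\qquad P_a(s)=\rho_a(s)p(s).$$

Let $\tau_a(t)$ stand for the financial wealth that agent $a$ brings into $t$, with $\tau_a(0)=0$, and put

$$m_a(s)=\tau_a(s)-\sum_{t\in s^+}\pi_a(t)\tau_a(t),\qquad\text{so that}\qquad \sum_s\rho_a(s)m_a(s)=0.\tag{2}$$

We collect these variables into vectors $\pi_s=(\pi_a(t))$ and $\tau_s=(\tau_a(t))$ in $E_s=\mathbb R^{\mathcal A\times s^+}$. For terminal $s$ this space is $\{0\}$.

Let $R_s$ be the matrix with rows $D(t,p)+q(t)$, $t\in s^+$. The transfers that the market at $s$ can arrange form the subspace

$$T_s=\Big\{(R_s\theta_a)_{a\in\mathcal A}\ \Big|\ \theta_a\in\Theta_a(s),\ \textstyle\sum_a\theta_a=0\Big\}\subset E_s .$$

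For $t\in s^+$, let $\mathbf 1_t\in E_s$ have entries $1$ in the positions $(a,t)$, $a\in\mathcal A$, and $0$ elsewhere. Then $\mathbf 1_t\perp T_s$.

Fix linear maps $J_{as}:\mathbb R^K\to\Theta_a(s)$ that vanish on $\Theta(s)^\perp$ and satisfy $\sum_aJ_{as}\theta=\theta$ for $\theta\in\Theta(s)$. Asset prices will be defined by

$$q(s)=\sum_a J_{as}^{\top}R_s^{\top}(\pi_a(t))_{t\in s^+}.\tag{3}$$

This vector lies in $\Theta(s)$, and it is $0$ at terminal nodes.

**Proposition 2** (equilibrium from orthogonality). *Let $e\in\mathcal E$, $p\gg0$ and $\pi\gg0$. Suppose that* (3) *holds, $\pi_s\perp T_s$ and $\tau_s\in T_s$ for all $s$. If the demands $x_a=\xi_a(P_a,P_a\cdot e_a)$ satisfy*

$$p(s)\cdot(x_a(s)-e_a(s))=m_a(s)\ \text{ for all } a,s,\qquad \sum_a(x_a-e_a)=0,\tag{4}$$

*then $p$, $q$ and $x$ belong to a classical equilibrium in which agent $a$ brings wealth $\tau_a(t)$ into $t$. Moreover*

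$$q(s)\cdot\theta=\sum_{t\in s^+}\pi_a(t)\,(D(t,p)+q(t))\cdot\theta\quad\text{for all }\theta\in\Theta_a(s).\tag{5}$$

**Proof.** Given $\theta\in\Theta_a(s)$, assign $J_{as}\theta-\theta$ to agent $a$ and $J_{bs}\theta$ to each $b\ne a$. These portfolios are admissible and sum to $0$. Their returns are therefore orthogonal to $\pi_s$, and by (3) this says (5).

Choose portfolios $\theta_a(s)$ that sum to $0$ and realize $\tau_s\in T_s$. By (4) and (5), $(x_a,\theta_a)$ satisfies (1) with equality. For any other plan satisfying (1), multiply by $\rho_a(s)$ and add over $s$. The portfolio terms cancel by (5), leaving $P_a\cdot x\le P_a\cdot e_a$. Hence $u_a(x)\le u_a(x_a)$. □

The orthogonal vectors $\pi_s$ and $\tau_s$ can be encoded by their sum $\mu_s$, a device familiar from Spingarn's partial inverse [22]. Let

$$\Omega=\big\{y=(p(s),\mu_s)_{s\in S}\ \big|\ p\gg0,\ \ \mu_s\in E_s,\ \ \mathbf 1\cdot p(s)+\mathbf 1\cdot\mu_s=1\text{ for all }s\big\}.$$

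This is an open convex subset of an affine space of dimension

$$\dim\Omega=(l-1)|S|+|\mathcal A|(|S|-1).\tag{6}$$

For $y\in\Omega$ we proceed backward through the tree. Once $q(t)$ is known for $t\in s^+$, so is $T_s$. Let $\Pi_s(y)$ be the orthogonal projector onto $T_s$, set $\pi_s=\mu_s-\Pi_s(y)\mu_s$, and define $q(s)$ by (3). The resulting map $\Pi(y)=(\Pi_s(y))_s$ is bounded, but in general discontinuous.

Call a function on $\Omega$ a *quotient* if it equals $N/Q$ wherever $Q\neq0$, for some analytic $N$ and $Q\not\equiv0$. Since $\Omega$ is connected, sums and products of quotients are quotients.

The projector onto the range of a matrix $N/Q$ of quotients again consists of quotients. Indeed, let $B$ be formed by columns of $N$ that are a basis of its range at a point where the rank is largest. The projector is $B(B^\top B)^{-1}B^\top$ wherever $Q\det(B^\top B)\ne0$, and it is $0$ on $\{Q\neq0\}$ if $N\equiv0$.

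Now $T_s$ is the range of a matrix whose entries are linear in those of $R_s$. By (A3) and backward induction, all entries of $\Pi(y)$ are quotients. Fix a common denominator $Q$ and let

$$\Gamma=\text{closure of }\{(y,\Pi(y))\mid Q(y)\neq0\}\text{ among pairs with }y\in\Omega .$$

For $(y,\Pi)\in\Gamma$, each $\Pi_s$ is an orthogonal projector with $\Pi_s\mathbf 1_t=0$ for $t\in s^+$. In particular, vectors in its range have coordinate sum $0$. If $Q(y)\neq0$, then $\Pi=\Pi(y)$.

We use the following form of Hironaka's theorem [11]; see [4, Theorem 1.10 and Section 13].

*If $Q\not\equiv0$ is analytic on $\Omega$ and $\Omega_0$ is a relatively compact open subset, there are a real-analytic manifold $Y$ and a proper analytic map $\varphi:Y\to\Omega_0$ with two properties. The map $\varphi$ is an isomorphism over $\{Q\ne0\}$, and near each point of $Y$ there are coordinates in which $Q\circ\varphi$ is a monomial times a nonvanishing analytic function.*

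The set $\{Q\circ\varphi=0\}$ is then nowhere dense and of measure zero, and $\dim Y=\dim\Omega$.

**Proposition 3** (resolution of the graph). *The map $\omega\mapsto(\varphi(\omega),\Pi(\varphi(\omega)))$ extends from $\{Q\circ\varphi\ne0\}$ to an analytic map $\Phi$ of $Y$ onto $\{(y,\Pi)\in\Gamma\mid y\in\Omega_0\}$.*

**Proof.** An entry $N/Q$ of a projector is at most $1$ in absolute value, so $|N\circ\varphi|\le|Q\circ\varphi|$ throughout $Y$. If a local coordinate divides the monomial, then $N\circ\varphi$ vanishes on the corresponding hyperplane and is divisible by that coordinate. Cancel it and repeat. This shows that $(N\circ\varphi)/(Q\circ\varphi)$ extends analytically. The extension takes values in $\Gamma$ because $\{Q\circ\varphi\neq0\}$ is dense, and it is onto because $\varphi$ is proper. □

**Theorem 3** (fixed points on the graph). *If $f:\Gamma\to\Omega$ is continuous with values in a compact subset of $\Omega$, then $f(y,\Pi)=y$ for some $(y,\Pi)\in\Gamma$.*

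**Proof.** Choose $c\in\Omega$ with $Q(c)\ne0$. Take a compact convex $C\subset\Omega$ containing $c$ and the range of $f$, and a relatively compact open $\Omega_0\supset C$. On the corresponding manifold $Y$ consider

$$H_\lambda(\omega)=\varphi(\omega)-(1-\lambda)c-\lambda f(\Phi(\omega)),\qquad 0\le\lambda\le1 .$$

This homotopy takes values in a vector space of dimension $\dim Y$, and all its zeros lie in the compact set $\varphi^{-1}(C)$. Its degree modulo $2$ at $0$ is therefore defined and independent of $\lambda$; no orientation of $Y$ is needed (cf. [18]). Because $Q(c)\neq0$, the map $H_0$ has exactly one zero, which is nondegenerate. So $H_1$ has a zero $\omega$, and $\Phi(\omega)$ is the desired point. □

Now fix $e\in\mathcal E$. For $v=(p,\pi)\gg0$ define

$$z_a(v)=\xi_a(P_a,P_a\cdot e_a)-e_a,\qquad Z(v)=\sum_az_a(v),$$

and define $\tau(v)$ by the backward recursion

$$\tau_a(s)=p(s)\cdot z_a(s)+\sum_{t\in s^+}\pi_a(t)\tau_a(t).\tag{7}$$

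This gives $\tau_a(0)=P_a\cdot z_a=0$. Let $G(v)$ have the components $G_s=(Z(s),\tau_s)$. It is continuous in $v$.

As in [14], we truncate the multipliers to gain compactness. For $\Pi$ occurring in $\Gamma$, let $C^\delta(\Pi)$ be the product over $s$ of the sets

$$C_s^\delta(\Pi)=\{v_s=(p(s),\pi_s)\mid v_s\ge\delta\mathbf 1,\ \ \mathbf 1\cdot v_s=1,\ \ \Pi_s\pi_s=0\}.$$

Here $\delta>0$ is smaller than every $1/(l+\dim E_s)$. Then $C_s^\delta(\Pi)$ contains the barycenter of the unit simplex, which satisfies the inequalities strictly. We write $N_C$ for the normal cone to a convex set $C$.

**Proposition 4** (truncated variational inequality). *There exist $\Pi$ and $v=(p,\pi)\in C^\delta(\Pi)$ such that*

$$G(v)\in N_{C^\delta(\Pi)}(v),\qquad \big((p,\ \pi+\Pi\tau(v)),\ \Pi\big)\in\Gamma.\tag{8}$$

**Proof.** The sets $C^\delta(\Pi)$ have a closed graph in $\Pi$. They are also inner semicontinuous: if $\Pi^\nu\to\Pi$, replace $\pi$ by $\pi-\Pi^\nu\pi$, which preserves coordinate sums, and mix slightly with the barycenter. So the nearest-point map $\operatorname{proj}_\Pi$ onto $C^\delta(\Pi)$ is continuous jointly in $\Pi$ and its argument.

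For $(y,\Pi)\in\Gamma$ put

$$v=\operatorname{proj}_\Pi(y),\qquad v'=(p',\pi')=\operatorname{proj}_\Pi(v+G(v)),\qquad f(y,\Pi)=(p',\ \pi'+\Pi\tau(v)).$$

The map $f$ is continuous and bounded, has coordinate sum $1$ at each node, and has $p'\ge\delta\mathbf 1$. Theorem 3 provides a point with $y=v'+(0,\Pi\tau(v))$. The second term is orthogonal to a subspace containing $C^\delta(\Pi)$, so $v=\operatorname{proj}_\Pi(y)=v'$. Both conditions in (8) follow. □

## 4. APPROXIMATION SCHEME

We next show that the truncation is inactive for small $\delta$, and then approach the resulting solution through points where $Q\neq0$.

**Definition 3** (limiting solution). *A* limiting solution *for $e\in\mathcal E$ is a point $((p,\mu),\Pi)\in\Gamma$ such that $\pi=\mu-\Pi\mu\gg0$, and* (4) *holds with this $\pi$, with $\tau=\Pi\mu$ and with $x_a=\xi_a(P_a,P_a\cdot e_a)$.*

By Proposition 2, a limiting solution with $Q(p,\mu)\ne0$ furnishes a classical equilibrium.

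**Proposition 5** (estimates). *For each $e\in\mathcal E$, the point of $\Gamma$ in* (8) *is a limiting solution once $\delta$ is small enough. As $e$ ranges over a compact subset of $\mathcal E$, all limiting solutions lie in a compact subset of $\Gamma$.*

**Proof.** Let $e$ range over a compact subset of $\mathcal E$. Consider any $v\gg0$ with $\mathbf 1\cdot v_s=1$ for all $s$, at which the demands obey a given bound. We claim that $v\ge\delta_0\mathbf 1$, with $\delta_0>0$ depending only on the compact set and the bound.

By Proposition 1, the ratios $p_i(s)/p_j(s)$ and $\pi_a(t)p_1(t)/p_1(s)$, $t\in s^+$, are bounded above and away from $0$. If the numbers $p_1(t)\le1$ are bounded away from $0$, all coordinates of $v_s$ are therefore comparable. Since they sum to $1$, they are bounded away from $0$. Backward induction proves the claim.

At a limiting solution, $0\le x_a\le\sum_be_b$, so the claim applies. Also $\tau$ satisfies (7) and is thus bounded. This proves the second assertion.

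Now let $v$ solve (8), and put $\bar\tau(s)=\sum_a\tau_a(s)$. Adding (7) over the agents gives $v_s\cdot G_s=\bar\tau(s)$, so the variational inequality reads

$$v_s'\cdot G_s\le\bar\tau(s)\quad\text{for all }v_s'\in C_s^\delta(\Pi).\tag{9}$$

We have $z_a\ge-e_a$, and backward induction in (7) gives $\tau_a(s)\ge-|e_a|_\infty$. Hence all coordinates of $G$ are bounded below. By (9) at the barycenter, the average coordinate of $G_s$ is at most $\bar\tau(s)$. An upper bound on $\bar\tau(s)$ therefore bounds $G_s$, and with it $\bar\tau(t)$ for $t\in s^+$.

Starting from $\bar\tau(0)=0$, we obtain a bound on $Z$, and hence on the demands, that is independent of $\delta$ and $\Pi$. So $v\ge\delta_0\mathbf 1$, and the constraints $v\geq\delta\mathbf 1$ are inactive when $\delta<\delta_0$. In that case (9) yields

$$v_s'\cdot G_s=\bar\tau(s)\,(\mathbf 1\cdot v_s')\quad\text{for all }v_s'\in\mathbb R^l\times\ker\Pi_s .$$

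If $\bar\tau(s)=0$, this gives $Z(s)=0$ and $\tau_s\in\operatorname{range}\Pi_s$. It follows that $\bar\tau(t)=\mathbf 1_t\cdot\tau_s=0$ for $t\in s^+$. By induction from the root, $Z=0$ and $\Pi\tau=\tau$. With $\mu=\pi+\tau$, the conditions of Definition 3 are met. □

The following formula will restore the budget equations exactly. Given $p\gg0$, numbers $m_a(s)$ with $\sum_am_a(s)=0$, and vectors $\zeta_a$ with $\sum_a\zeta_a=0$, put

$$z_a(s)=\zeta_a(s)+\frac{m_a(s)-p(s)\cdot\zeta_a(s)}{p(s)\cdot\mathbf 1}\,\mathbf 1 .\tag{10}$$

Then $p(s)\cdot z_a(s)=m_a(s)$ and $\sum_az_a=0$. The numbers in (2) do sum to $0$ over the agents whenever $\pi=\mu-\Pi\mu$ and $\tau=\Pi\mu$ come from a point of $\Gamma$, because $\tau_s$ is then orthogonal to $\pi_s$ and to every $\mathbf 1_t$.

**Proof of Theorem 1.** Put $\bar e_a=e_a+(\varepsilon/2)\mathbf 1$, so that $\bar e\in\mathcal E$ by (A1). Take a limiting solution $(y,\Pi)$ for $\bar e$, with demands $\bar x_a$. By the definition of $\Gamma$ there are $y^\nu=(p^\nu,\mu^\nu)\to y$ with $\Pi(y^\nu)\to\Pi$. Set

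$$\tau^\nu=\Pi(y^\nu)\mu^\nu,\qquad \pi^\nu=\mu^\nu-\tau^\nu,\qquad x_a^\nu=\xi_a(P_a^\nu,P_a^\nu\cdot\bar e_a).$$

For large $\nu$ we have $\pi^\nu\gg0$, and $x_a^\nu\to\bar x_a$. Let $z_a^\nu$ be given by (10) with $p^\nu$, $m^\nu$ and $\zeta_a=\bar x_a-\bar e_a$. Then $z_a^\nu\to\zeta_a$, so

$$e_a^\nu:=x_a^\nu-z_a^\nu\to\bar e_a .$$

By (2), $P_a^\nu\cdot z_a^\nu=0$. Thus $x_a^\nu$ is also the demand at the wealth $P_a^\nu\cdot e_a^\nu$, and (4) holds for $e^\nu$. Since $\Pi_s(y^\nu)$ projects onto the actual space $T_s$ at $y^\nu$, Proposition 2 gives a classical equilibrium for $e^\nu$. For large $\nu$ these endowments lie between $e_a$ and $e_a+\varepsilon\mathbf 1$.

Finally, let $\varepsilon\to0$. The consumption vectors and relative spot prices are bounded, and any cluster point is a virtual equilibrium. □

**Proof of Theorem 2.** Let $\mathcal B$ be the set of $e\in\mathcal E$ having a limiting solution with $Q(y)=0$. It is relatively closed, by the compactness and the lower bound on $\pi$ established in Proposition 5. Every $e\in\mathcal E\setminus\mathcal B$ has a limiting solution with $Q(y)\ne0$, and hence a classical equilibrium.

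To see that $\mathcal B$ is null, we parametrize endowments by their solutions, in the manner of Balasko [2]. Cover $\Omega$ by countably many sets $\Omega_0$ and consider one of them, with its manifold $Y$. The parameters are a point $\omega\in Y$, wealth levels $r\in\mathbb R^{\mathcal A}$, and vectors $\zeta_a$ with $\sum_a\zeta_a=0$ and $\mathbf 1\cdot\zeta_a(s)=0$ for all $a,s$. The point $\Phi(\omega)$ determines $p,\pi,\tau$, and then (10) determines $z$. On the open set where $\pi\gg0$ and $r_a>\inf P_a\cdot X_a$, define

$$\Psi(\omega,r,\zeta)=\big(\xi_a(P_a,r_a)-z_a\big)_{a\in\mathcal A}.$$

This map is locally Lipschitz. By (6), its domain has dimension

$$(l-1)|S|+|\mathcal A|(|S|-1)+|\mathcal A|+(|\mathcal A|-1)(l-1)|S|=|\mathcal A|\,n,$$

the dimension of $\mathcal E$. So $\Psi$ carries null sets to null sets.

Suppose $e$ has a limiting solution with $y\in\Omega_0$ and $Q(y)=0$. By Proposition 3 that solution is some $\Phi(\omega)$. Then $e=\Psi(\omega,r,\zeta)$, where $r_a=P_a\cdot e_a$ and $\zeta_a(s)$ is the component of $x_a(s)-e_a(s)$ orthogonal to $\mathbf 1$. The parameters with $Q(\varphi(\omega))=0$ form a null set, so $\mathcal B$ is null. □

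## 5. INFINITE HORIZON

Now let $S$ be infinite, with every $s^+$ finite. There may be countably many assets, but each $\Theta(s)$ involves only finitely many. Endowments and consumption plans are bounded nonnegative sequences. We make two assumptions.

(I1) *All assets are real.*

(I2) *$u_a(x)=\sum_sw_a(s)g_{as}(x(s))$. The functions $g_{as}$ come from a finite list of continuous, strictly concave, strictly increasing functions on $\mathbb R^l_+$. The weights are positive and satisfy $\sum_{t\succeq s}w_a(t)\le Cw_a(s)$ for some constant $C$.*

Here $t\succeq s$ means that $t$ is $s$ or a descendant of $s$. Discounted expected utility has weights of this kind.

In Definition 1 we now normalize $\mathbf 1\cdot p(s)=1$ and admit only plans with $\sup_s|q(s)\cdot\theta(s)|<\infty$. This is the usual implicit debt constraint; cf. [16].

Call an edge $(s,t)$, $t\in s^+$, *bridged* if $\Theta(s)$ is not orthogonal to $\Theta(t)$. When the restrictions are simply lists of accessible assets, this means that some asset is traded at both nodes. With one-period assets no edge is bridged.

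**Theorem 4** (uniformly small gifts). *Assume* (I1) *and* (I2), *and suppose no infinite path consists entirely of bridged edges. For all bounded endowments $e_a\ge0$ and every $\varepsilon>0$, there are endowments $e_a'$ with $e_a\le e_a'\le e_a+\varepsilon\mathbf 1$ for which a classical equilibrium exists.*

**Proof.** We may assume $g_{as}(0)=0$. Put $\bar e_a=e_a+(\varepsilon/2)\mathbf 1$. Cut the tree at date $\nu$. The proof of Theorem 1 gives an equilibrium of the truncated economy, of the form in Proposition 2, for endowments $e^\nu$ between $\bar e$ and $\bar e+\nu^{-1}\mathbf 1$.

By (I1) we can change the unit of account at each node so that $\mathbf 1\cdot p^\nu(s)=1$. Absorb into $\rho_a^\nu$ the Lagrange multiplier of the Walrasian budget constraint. Then

$$x_a^\nu(s)\ \text{ maximizes }\ w_a(s)g_{as}(x)-\rho_a^\nu(s)p^\nu(s)\cdot x\ \text{ over }\mathbb R^l_+ .\tag{11}$$

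All the vectors $x_a^\nu(s)$ lie in a fixed box. Comparing them in (11) with $0$, and with one more unit of good $j$, we get positive constants such that

$$\rho_a^\nu(s)p^\nu(s)\cdot x_a^\nu(s)\le c_1w_a(s),\qquad \rho_a^\nu(s)p_j^\nu(s)\ge c_2w_a(s).$$

The budget equations give

$$\rho_a^\nu(s)\tau_a^\nu(s)=\sum_{t\succeq s}\rho_a^\nu(t)\,p^\nu(t)\cdot(x_a^\nu(t)-e_a^\nu(t)).$$

So $\tau_a^\nu(s)\le Cc_1/c_2$. These numbers sum to $0$ over the agents and are therefore uniformly bounded. At the root, the same identity gives $\sum_t\rho_a^\nu(t)\le2Cc_1w_a(0)/\varepsilon$.

Along a subsequence, $p^\nu,\rho^\nu,\pi^\nu,\tau^\nu,x^\nu$ thus converge at every node. We mark the limits with bars. They satisfy (11) and (4) for $\bar e$, with $\bar p\gg0$, $\bar\rho\gg0$, $\sum_s\bar\rho_a(s)<\infty$ and $\bar\tau$ bounded.

The portfolios need not converge, so we splice different truncated equilibria together. By König's lemma, the bridged edges divide $S$ into finite connected components. Given $\eta>0$, choose indices $\nu(s)$, constant on each component and exceeding the date of $s$. Take

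$$q'(s),\ \theta_a'(s)\quad\text{and}\quad p'(t),\ \pi_a'(t),\ \tau_a'(t)\ \ (t\in s^+)$$

from equilibrium number $\nu(s)$. At the root keep $\bar p(0)$ and $\bar\rho_a(0)$, and let $\rho_a'(t)=\rho_a'(t^-)\pi_a'(t)$.

The indices can be taken so large that the components of $p'(t)$ and $\pi_a'(t)$ are within a factor $\exp(\eta2^{-\operatorname{date}(t)})$ of their limits, while $\tau_a'(t)$ and $\sum_{t\in s^+}\pi_a'(t)\tau_a'(t)$ are within $\eta$ of theirs.

On $\Theta(s)$, the returns $D(t,p')+q'(t)$ agree with those of equilibrium $\nu(s)$. Indeed, either $\nu(t)=\nu(s)$, or the edge is unbridged and all asset prices at $t$ are orthogonal to $\Theta(s)$. Hence (5) holds for the spliced data, the portfolios clear, and they deliver $\tau'$.

For small $\eta$ we have $|P_a'-\bar P_a|\le3\eta\bar P_a$ componentwise. We claim that the maximizers $x_a'(s)$ in (11) at the prices $P_a'(s)$ exist and tend to $\bar x_a(s)$, uniformly in $s$, as $\eta\to0$.

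To see this, fix $r>0$. Write $g=g_{as}$ and $\bar x=\bar x_a(s)$, and let $h$ and $h'$ be the old and new objectives divided by $w_a(s)$. Strict concavity and compactness give $\gamma>0$, independent of $a$ and $s$, such that

$$g\big(\tfrac12(x+\bar x)\big)\ge\tfrac12\big(g(x)+g(\bar x)+\gamma\big)\quad\text{for }x\ge0,\ |x-\bar x|=r .$$

For these $x$ we have $h(x)\le h(\bar x)-\gamma$. Since $h(\bar x)\ge0$, it follows that

$$h'(x)\le(1-3\eta)(h(\bar x)-\gamma)+3\eta g(x),\qquad h'(\bar x)\ge h(\bar x)-3\eta g(\bar x).$$

Thus $h'(x)<h'(\bar x)$ for small $\eta$, uniformly. By concavity $h'$ has its maximum within distance $r$ of $\bar x$, which proves the claim.

Define $z'$ by (10) from $p'$, $m'$ and $\zeta_a=\bar x_a-\bar e_a$, and let $e_a'=x_a'-z_a'$. The numbers $m_a'(s)$ sum to $0$ because the portfolios clear. For small $\eta$, $e'$ is uniformly within $\varepsilon/2$ of $\bar e$. Markets clear and (1) holds with equality. The values $q'(s)\cdot\theta_a'(s)=\tau_a'(s)-p'(s)\cdot z_a'(s)$ are bounded.

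For any admissible plan $(x,\theta)$ satisfying (1), multiplication by $\rho_a'(s)$ and use of (5) give

$$\sum_{\operatorname{date}(s)\le k}P_a'(s)\cdot(x(s)-e_a'(s))\le-\sum_{\operatorname{date}(s)=k}\rho_a'(s)\,q'(s)\cdot\theta(s),$$

with equality for $(x_a',\theta_a')$. The right side tends to $0$ because $\rho_a'$ is summable. So $P_a'\cdot x\le P_a'\cdot x_a'$. Adding the inequalities that express the optimality of the $x_a'(s)$ yields $u_a(x)\le u_a(x_a')$. □

## 6. EXAMPLES

The first example follows the ideas of Hart [10] and of Polemarchakis and Ku [19].

**Example 1** (the role of analyticity and linearity). *Let there be two nodes $0,1$, two goods, one asset traded at $0$, and two agents with $X_a=\{x\gg0\}$ and*

$$u_1=\sum_s\big(2\log x_1(s)+\log x_2(s)\big),\qquad u_2=\sum_s\big(\log x_1(s)+2\log x_2(s)\big),$$

$$e_1(0)=e_2(1)=\tfrac14\mathbf 1,\qquad e_1(1)=e_2(0)=\tfrac34\mathbf 1 .$$

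*Write $r=p_1(1)/(p_1(1)+p_2(1))$.*

(a) *If $D=p_1(1)-p_2(1)$, there is no classical equilibrium, and the Walras equilibrium is the unique virtual one.*

(b) *If $D$ is a $C^\infty$ function of $r$ that vanishes exactly for $r\le13/24$, no nearby endowments admit a classical equilibrium.*

(c) *The conclusion of* (b) *also holds for $D=11p_1(1)-13p_2(1)$ under the constraints $\theta_1\le0\le\theta_2$.*

**Detail.** Without a transfer at node $1$, its spot market clears at $r=7/12$. In the unique Walras equilibrium $r=1/2$, and agent $1$ makes a payment at node $1$. Both outcomes vary continuously with the endowments.

In (a) and (b), an equilibrium with $D\ne0$ is Walrasian, while one with $D=0$ must have $r$ near $7/12$, where $D\neq0$. So every equilibrium is Walrasian with $D\ne0$. In (a) this is impossible at $e$, and the nearby equilibria supplied by Theorem 1 converge to the Walras equilibrium. In (b) it is impossible for all nearby endowments.

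In (c), if $D\theta_1\ne0$ the constraints are slack and the equilibrium is Walrasian. Then $D<0$, so agent $1$ receives a payment at node $1$, a contradiction. If $D\theta_1=0$, then $r$ is near $7/12$, so $D>0$ and $\theta=0$. The state price of agent $1$ is then about one ninth that of agent $2$. At every asset price, either agent $1$ wants to sell or agent $2$ wants to buy. □

The second example shows that the condition on bridged edges cannot be removed from Theorem 4, although every finite truncation of the economy obeys Theorem 1.

**Example 2** (robust nonexistence over an infinite horizon). *There is an economy satisfying* (I1) *and* (I2), *with two goods, five agents, restricted participation and assets that mature two periods after issue, such that no endowments in some uniform neighborhood of the given ones admit a classical equilibrium.*

**Detail.** The nodes are $s_n$ and $t_n$ for $n=0,1,\dots$, where $s_n^+=\{t_n,s_{n+1}\}$ and $t_n$ is terminal. Every agent gives weight $2^{-\operatorname{date}(s)}$ to node $s$. Let $M=10^6$. Asset $n$ is traded at $s_n$ and $s_{n+1}$. It delivers the bundle $M(1,-1)$ at $t_n$, the bundle $2(1,-1)$ at $t_{n+1}$, and nothing else. Call $\{s_n,t_n,s_{n+1},t_{n+1}\}$ *block* $n$.

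There are a dealer, who has no access to assets, and two pairs each consisting of a banker and a trader. One pair has access to the even-numbered assets, and the other to the odd-numbered ones. The blocks of a pair are disjoint, so its members optimize separately in each block.

Let $\eta>0$ be small. Each $g_{as}$ is $\eta^2\sum_jx_j/(1+x_j)$ plus the following main term, where $[z]_+=\max\{z,0\}$.

- The dealer has $x_1+\phi(x_2)$ with $\phi'(z)=[1-\eta(z-100)]_+$. The endowment is $(100,100)$ at each $s_n$, $(100,101)$ at $t_0$, and $(100,101.5)$ at the other $t_n$.
- A banker has $x_1$ and endowment $(20,0)$ everywhere.
- The trader of block $n$ has $x_1$ and endowment $(2,0)$ at $s_n$. At $t_n,s_{n+1},t_{n+1}$ the endowment is $(0,2)$ and the main term is $\psi_k(x_2)$, where $\psi_k'(z)=[2-(z-2)/k]_+$ and $k=1,\frac34,\frac12$ respectively. At $s_0$ and $t_0$ the odd trader has $x_1$ and endowment $(2,0)$.

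Suppose there is an equilibrium for nonnegative endowments uniformly within $\eta$ of these. Take good $1$ as the unit of account at every node. We write $\approx$ for equality up to an error that tends to $0$ with $\eta$, uniformly over nodes, endowments and equilibria.

*Spot prices.* The dealer's marginal utilities are $\approx1$ at all feasible bundles. At each node the dealer does at least as well as with the endowment, while the others together own less than $45$ of each good. So the dealer consumes both goods, and

$$p_2(s)=1-\eta\,(x_2(s)-100)+O(\eta^2),\tag{12}$$

where $x_2(s)$ is the dealer's consumption. In particular $p_2(s)\approx1$, and agents with main term $x_1$ consume none of good $2$. Put $d_n=(1-p_2(t_n))/\eta$.

*Asset prices.* In block $n$, let $m_0,m_1,m_2,m_3$ be the transfers from banker to trader at $s_n,t_n,s_{n+1},t_{n+1}$. The trader's solvency gives $m_i\ge-2-o(1)$. The banker can refuse to trade, so

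$$m_0+\tfrac12m_1+\tfrac12m_2+\tfrac14m_3\le o(1).$$

Hence $m_i\le16+o(1)$. The banker therefore consumes good $1$ throughout the block, with marginal utility $\approx1$.

The banker's first-order conditions show that the price of asset $n$ at $s_{n+1}$ is exactly $\kappa_n\eta d_{n+1}$ for some $\kappa_n\approx1$. They also show that all transfers feasible for the trader are bounded and make the weighted sum above $\approx0$. Define

$$L_n=\operatorname{span}\{(Md_n,\ \kappa_nd_{n+1})\}\subset\mathbb R^2 .$$

If $d_{n+1}\ne0$, the attainable transfers are those with $(m_1,\ m_2+\kappa_nm_3/2)\in L_n$. If $d_{n+1}=0$, they are those with $(m_1,0)\in L_n$ and $m_2=m_3=0$.

*The trader's choice.* Eliminate $m_0$. Up to a constant and a vanishing error, the trader's utility from the block, divided by the weight of $s_n$, is a concave function of $(m_1,m_2,m_3)$. Where $m_1\le2$, $m_2\le\frac32$ and $m_3\le1$, that function equals

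$$\tfrac12\big(m_1-\tfrac12m_1^2\big)+\tfrac12\big(m_2-\tfrac23m_2^2\big)+\tfrac14\big(m_3-m_3^2\big).$$

For given $\sigma=m_2+m_3/2$, the last two terms are largest at $m_2=3\sigma/4$ and $m_3=\sigma/2$, where they sum to $\frac12(\sigma-\frac12\sigma^2)$.

Let $(\alpha_n,\beta_n)$ be the orthogonal projection of $(1,1)$ onto $L_n^\perp$. In both cases for $d_{n+1}$, the quadratic is maximized over attainable transfers at

$$m_1\approx1-\alpha_n,\qquad m_2\approx\tfrac34(1-\beta_n),\qquad m_3\approx\tfrac12(1-\beta_n).\tag{13}$$

By the definition of the projection, we have exactly

$$\alpha_n^2+\beta_n^2=\alpha_n+\beta_n,\qquad Md_n\alpha_n=-\kappa_nd_{n+1}\beta_n .\tag{14}$$

The first equation puts $\alpha_n$ and $\beta_n$ in $[-0.21,1.21]$. So the point (13) lies, with a fixed margin, inside both the quadratic region and the solvency constraints. By concavity, and strong concavity near that point, the trader's actual transfers satisfy (13) as well.

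The trader's marginal utility for good $2$ at $t_n$ and $t_{n+1}$ then exceeds $\frac12$, so all income there is spent on good $2$. Market clearing at $t_n$, together with (12), now gives

$$d_n\approx\alpha_n+\tfrac12\beta_{n-1},\qquad\text{where }\beta_{-1}=0.\tag{15}$$

*The contradiction.* Fix $\eta$ so small that the error in (15) is at most $1/M$ and $|\kappa_n-1|\le0.01$. Then $|\kappa_nd_{n+1}|\le2$ for all $n$. We show by induction that

$$|\beta_n|\le20/M,\qquad d_n\ne0,\qquad |d_{n+1}|\ge\tfrac12M|d_n| .\tag{16}$$

Assume $|\beta_{n-1}|\le20/M$, as is true for $n=0$. By (15), $d_n=\alpha_n+\gamma$ with $|\gamma|\le11/M$. By (14),

$$M(\alpha_n+\gamma)\alpha_n=-\kappa_nd_{n+1}\beta_n .\tag{17}$$

The right side is at most $2.5$ in absolute value, so $|\alpha_n|\le0.002$. Since $\beta_n(1-\beta_n)=-\alpha_n(1-\alpha_n)$, the number $\beta_n$ is within $0.003$ of $0$ or of $1$.

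If it were near $1$, then (15) would give $d_{n+1}\ge-0.21+0.498-1/M>0.28$. The right side of (17) would be below $-\frac14$, whereas the left side is at least $-M\gamma^2/4>-\frac14$. Therefore $|\beta_n|\le0.003$.

The vector $(1-\alpha_n,1-\beta_n)$ lies in $L_n$ and is close to $(1,1)$. Hence $d_n\ne0$ and $\kappa_n|d_{n+1}|\ge0.99M|d_n|$. This gives in turn $|d_n|\le3/M$, $|\alpha_n|\le14/M$ and $|\beta_n|\le1.01|\alpha_n|\le20/M$. The induction is complete.

By (16) the sequence $d_n$ is unbounded, which contradicts $|\kappa_nd_{n+1}|\le2$. So no equilibrium exists. □

The example shows what the horizon changes. Each asset must have nonzero returns, but it can generate the required transfers only if its first dividend is far smaller than that of the next asset. On a finite tree one can start with a small enough dividend. Along an infinite chain of overlapping assets, no starting value is small enough.

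## References

[1] Z. Aouani, B. Cornet, Existence of financial equilibria with restricted participation. *J. Math. Econ.* **45** (2009), 772–786.

[2] Y. Balasko, *Foundations of the Theory of General Equilibrium*, Academic Press, 1988.

[3] Y. Balasko, D. Cass, P. Siconolfi, The structure of financial equilibrium with exogenous yields: the case of restricted participation. *J. Math. Econ.* **19** (1990), 195–216.

[4] E. Bierstone, P. D. Milman, Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. *Invent. Math.* **128** (1997), 207–302.

[5] J.-M. Bottazzi, Existence of equilibria with incomplete markets: the case of smooth returns. *J. Math. Econ.* **24** (1995), 59–72.

[6] J.-M. Bottazzi, Incomplete markets: transverse financial structures. *Economic Theory* **20** (2002), 67–82.

[7] L.-A. Busch, S. Govindan, Robust nonexistence of equilibrium with incomplete markets. *J. Math. Econ.* **40** (2004), 641–645.

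[8] D. Duffie, W. Shafer, Equilibrium in incomplete markets I: a basic model of generic existence. *J. Math. Econ.* **14** (1985), 285–300.

[9] D. Duffie, W. Shafer, Equilibrium in incomplete markets II: generic existence in stochastic economies. *J. Math. Econ.* **15** (1986), 199–216.

[10] O. D. Hart, On the optimality of equilibrium when the market structure is incomplete. *J. Econ. Theory* **11** (1975), 418–443.

[11] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. *Ann. of Math.* **79** (1964), 109–326.

[12] M. Hoelle, M. Pireddu, A. Villanacci, Incomplete financial markets with real assets and endogenous credit limits. Purdue University Working Paper 1271, 2012.

[13] S. Y. Husseini, J.-M. Lasry, M. Magill, Existence of equilibrium with incomplete markets. *J. Math. Econ.* **19** (1990), 39–67.

[14] A. Jofré, R. T. Rockafellar, R. J-B Wets, A variational inequality scheme for determining an economic equilibrium of classical or extended type. In *Variational Analysis and Applications*, Springer, 2005.

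[15] D. K. Levine, W. R. Zame, Debt constraints and equilibrium in infinite horizon economies with incomplete markets. *J. Math. Econ.* **26** (1996), 103–131.

[16] M. Magill, M. Quinzii, Incomplete markets over an infinite horizon: long-lived securities and speculative bubbles. *J. Math. Econ.* **26** (1996), 133–170.

[17] M. Magill, W. Shafer, Characterisation of generically complete real asset structures. *J. Math. Econ.* **19** (1990), 167–194.

[18] J. Milnor, *Topology from the Differentiable Viewpoint*, University Press of Virginia, 1965.

[19] H. M. Polemarchakis, B.-I. Ku, Options and equilibrium. *J. Math. Econ.* **19** (1990), 107–112.

[20] H. M. Polemarchakis, P. Siconolfi, Generic existence of competitive equilibria with restricted participation. *J. Math. Econ.* **28** (1997), 289–311.

[21] R. Radner, Existence of equilibrium of plans, prices, and price expectations in a sequence of markets. *Econometrica* **40** (1972), 289–303.

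[22] J. E. Spingarn, Partial inverse of a monotone operator. *Appl. Math. Optim.* **10** (1983), 247–265.
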